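# On the Existence of Solutions in Least-Squares Difference-Max Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous piecewise affine regression fits the difference of a maximum of $k_1$ affine functions and a maximum of $k_2$ affine functions to data in $\mathbb R^d$. The least-squares fit is a sample average approximation of an expected-loss minimization problem. We ask whether the latter problem has a solution. For inputs with a continuous positive density on a convex body, we prove that it is solvable for every continuous regression function if and only if $d=1$, or $\min(k_1,k_2)=1$, or $k_1=k_2=2$. In all other cases there is an open set of regression functions, containing polynomials, for which the infimum can be approached only by forming a discontinuity. For these functions, bounding the parameters by $L$ costs an excess risk of exact order $1/L$, and no directional stationary point is nearly optimal. With $N$ samples and bounded noise, every nearly optimal directional stationary point of the sample problem has slope at least of order $N/\log N$. For $d\ge2$, solvability fails at infinitely many model sizes for a generic continuous regression function.

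## 1. Introduction

Cui, Pang and Sen [3] developed a majorization-minimization (MM) method that computes directional stationary solutions of composite difference-max programs. Their principal application is least-squares regression with the model

$$
\psi_\theta(x)\triangleq\max_{1\le i\le k_1}P_i(x)-\max_{1\le j\le k_2}Q_j(x),\qquad x\in\mathbb R^d, \tag{1.1}
$$

where $\theta$ lists the coefficients of the affine functions $P_i$ and $Q_j$. They do not assume that the model generates the data. The object to be estimated is instead defined by minimizing the expected loss, and the computation is carried out on a sample average. They note that the sample problem has a global minimizer. The present paper asks whether the expected-loss problem has one.

The statistical literature on this model and its relatives has not had to face the question. Some studies assume that the regression function belongs to the model [7, 9, 12]. Others let the number of pieces grow and penalize the slopes [1, 17]. Qi, Cui, Liu and Pang [15] prove consistency of directional stationary points for difference-max programs, but they work on a compact parameter set.

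Approximation theory suggests a positive answer. Classes of continuous piecewise affine functions are usually not closed in $L^2$, because a steep ramp can converge to a jump [14]. For a continuous target, however, a jump has so far always turned out to be inferior to a ramp. Chui, Smith and Ward [2] proved such a result for univariate splines with free knots. Jentzen and Riekert [11] proved existence of minimizers for univariate shallow ReLU networks. Dereich, Jentzen and Kassing [4] and Dereich and Kassing [5], whose work is the closest to ours, proved it for shallow ReLU networks of every width and input dimension, with a continuous target and a continuous density that is positive on a bounded convex set. The examples of nonexistence known to us rely on a discontinuous target, a smooth activation function, or a degenerate input distribution; see [6, 13, 14].

The difference-max model behaves differently. The creases of a shallow network are whole hyperplanes, so a crease that meets a jump passes through it. In (1.1), a crease can end at a jump. A ramp replacing such a jump is then forced to bend, and the sign of the bend cannot be chosen. Bending may cost more than smoothing gains. To turn this local effect into nonexistence, we must also exclude every competitor in the unbounded parameter space.

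Our results are as follows.

(a) We determine all triples $(d,k_1,k_2)$ for which every continuous regression function admits a solution (Proposition 5.5).

(b) For every other triple, we construct an open set of regression functions without a solution, and we find the exact order of the loss caused by bounding or regularizing the parameters (Proposition 5.4 and Corollary 6.2).

(c) For the same functions, we show that the nearly optimal directional stationary points of the sample problem diverge at rate at least $N/\log N$ (Proposition 5.4).

(d) We show that failure at infinitely many model sizes is generic in the sense of Baire (Proposition 6.1).

The existence half of (a) follows the scheme of [2, 4, 5], namely to pass to a possibly discontinuous limit and then smooth its jumps. To our knowledge, the nonexistence half and (b)–(d) are new.

## 2. The Population Program and Its Sample Version

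The following setting is in force throughout.

**A1:** The input $x$ takes values in a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. It has a density $\rho$ that is continuous and positive on $\Omega$.

**A2:** The output is $y=f(x)+\varepsilon$, where $f\in C(\Omega)$, $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E\,\varepsilon^2<\infty$.

**A3:** The integers $k_1,k_2$ are positive, and $\theta$ ranges over all of $\mathbb R^{(k_1+k_2)(d+1)}$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho)$, and $\|\cdot\|_\infty$ for the norm of $C(\Omega)$. The symbol $|\cdot|$ denotes the Euclidean norm of a coefficient vector. Let $\mathcal D$ be the class of functions (1.1) on $\Omega$. Since pieces may be repeated, $\mathcal D$ contains all models with fewer pieces. The Lipschitz constant of $\psi_\theta$ on $\Omega$ is denoted by $\operatorname{Lip}(\theta)$; it is at most $2|\theta|$.

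Up to the additive constant $\mathbb E\,\varepsilon^2$, the population program is

$$
\underset{\theta}{\text{minimize}}\quad R(\theta)\triangleq\|\psi_\theta-f\|^2. \tag{2.1}
$$

Its infimum is denoted by $R_*$. Given independent copies $(x^n,y_n)$ of $(x,y)$, the sample objective is

$$
R_N(\theta)\triangleq\frac1N\sum_{n=1}^N\big(y_n-\psi_\theta(x^n)\big)^2 .
$$

A point is *d(irectional)-stationary* for either objective if all one-sided directional derivatives there are nonnegative. The next definition collects the properties that we shall establish in the unsolvable cases.

**Definition 2.1.** A function $f\in C(\Omega)$ is *singular* for $(k_1,k_2)$ if there are positive constants $c,C,\beta$ for which the following four statements hold.

**S1:** For all $\theta$ and all $L\ge1$,
$$
R(\theta)-R_*\ge\frac{c}{1+\operatorname{Lip}(\theta)}\qquad\text{and}\qquad \min_{|\theta|\le L}R(\theta)-R_*\le\frac CL .
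$$

**S2:** Every minimizing sequence of (2.1) has a subsequence along which $\psi_\theta$ converges in $L^2(\rho)$ to a piecewise affine function with a jump across a hyperplane.

**S3:** No d-stationary point of $R$ satisfies $R(\theta)\le R_*+\beta$.

**S4:** If the noise $\varepsilon$ is bounded, there is $c'>0$ such that, with probability one and for all large $N$, every d-stationary point of $R_N$ with $R_N(\theta)\le\inf R_N+\beta$ satisfies
$$
\operatorname{Lip}(\theta)\ge c'\,\frac{N}{\log N}.
$$

By S1, program (2.1) has no solution when $f$ is singular. Property S4 applies in particular to all global minimizers of $R_N$. It concerns the fitted function itself, so a change of parametrization cannot remove the divergence.

## 3. A Detour: Limits of Difference-Max Functions

### 3.1. Limits of the cells

A finite family of convex bodies *tiles* $\Omega$ if its members have disjoint interiors and their union is $\Omega$. For a sequence $\{\theta^\nu\}$, we write $\psi^\nu\triangleq\psi_{\theta^\nu}=g^\nu-h^\nu$, where $g^\nu\triangleq\max_iP_i^\nu$ and $h^\nu\triangleq\max_jQ^\nu_j$.

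**Lemma 3.1.** *Suppose that the random variables $\psi^\nu(x)$ are bounded in probability. Along a subsequence, there are tilings $\{G_i\}_{i\in I_1}$ and $\{H_j\}_{j\in I_2}$ of $\Omega$, with $I_1\subseteq\{1,\dots,k_1\}$ and $I_2\subseteq\{1,\dots,k_2\}$, for which the following statements hold.*

*(a) On each compact subset of $\operatorname{int}G_i$, we have $g^\nu=P_i^\nu$ for large $\nu$. The same holds for $H_j$, $h^\nu$ and $Q_j^\nu$.*

*(b) If the interiors of $G_i$ and $H_j$ meet, then $P_i^\nu-Q_j^\nu$ converges. Hence $\psi^\nu$ converges almost everywhere to a function $\psi^\infty$.*

*(c) Up to null sets, $\psi^\infty$ is concave on each $\operatorname{int}G_i$ and convex on each $\operatorname{int}H_j$.*

*(d) The function $\psi^\infty$ lies in the $L^2(\rho)$-closure of $\mathcal D$. It lies in $\mathcal D$ if the* overlap graph*, which joins $G_i$ to $H_j$ when their interiors meet, is connected.*

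*Proof.* Assign each point of $\Omega$ to the smallest index attaining the maximum in $g^\nu$. This partitions $\Omega$ into $k_1$ convex sets. By Blaschke's selection theorem, we may assume that each set is either always empty or has closures converging in the Hausdorff metric. The limits with nonempty interior are the $G_i$. A compact subset of the interior of a limit lies in the approximating convex set for large $\nu$. Thus the $G_i$ satisfy (a) and have disjoint interiors. They cover $\Omega$, since their union is closed and the discarded limits are null sets. The $H_j$ are obtained in the same way.

If $\operatorname{int}G_i$ meets $\operatorname{int}H_j$, then $\psi^\nu=P_i^\nu-Q_j^\nu$ on a fixed ball for large $\nu$. Boundedness in probability therefore bounds the coefficients of this affine function. A further subsequence gives (b).

The concave functions $P_i^\nu-h^\nu$ now converge to finite limits on a dense subset of $\operatorname{int}G_i$. By [16, Theorem 10.8], they converge on all of $\operatorname{int}G_i$ to a finite concave function. This and the symmetric argument give (c).

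For each connected component $l$ of the overlap graph, choose a tile $H_j$ in it and put $u_l^\nu\triangleq Q^\nu_j$. By (b), every piece belonging to the component converges after $u_l^\nu$ is subtracted. Let $g_l^\nu$ and $h_l^\nu$ be the maxima of these shifted pieces. Deleting the pieces outside $I_1$ and $I_2$ turns $\psi^\nu$ into

$$
\widehat\psi^\nu=\max_l\,(u_l^\nu+g_l^\nu)-\max_l\,(u_l^\nu+h_l^\nu)\in\mathcal D .
$$

This function lies between $\min_l(g^\nu_l-h^\nu_l)$ and $\max_l(g_l^\nu-h_l^\nu)$, so it is bounded uniformly in $\nu$. By (a), it converges almost everywhere to $\psi^\infty$, and hence also in $L^2(\rho)$. If there is only one component, then $\widehat\psi^\nu=g_1^\nu-h_1^\nu$ has convergent coefficients. This proves (d). $\square$

### 3.2. Splicing two models

Fix a hyperplane that meets $\operatorname{int}\Omega$. After a rigid motion, we may write $x=(s,t)\in\mathbb R^{d-1}\times\mathbb R$, with the hyperplane given by $t=0$. Put

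$$
\Gamma\triangleq\{s\mid(s,0)\in\operatorname{int}\Omega\},\qquad \Omega_\pm\triangleq\{x\in\operatorname{int}\Omega\mid\pm t>0\}.
$$

A function of $x$ that is considered on $\Gamma$ is evaluated at $(s,0)$. For $d=1$, an integral over $\Gamma$ is a point evaluation.

Let $q=(g_-,h_-,g_+,h_+)$ be a quadruple of max-affine functions, identified with its coefficient vector. We require that $g_-$ and $g_+$ have $k_1$ pieces in total, and that $h_-$ and $h_+$ have $k_2$ pieces in total. Define

$$
\psi_\pm\triangleq g_\pm-h_\pm,\qquad \bar\psi\triangleq\frac{\psi_++\psi_-}2,\qquad J\triangleq\psi_+-\psi_-,\qquad S\triangleq\frac{g_++h_+-g_--h_-}{2}.
$$

For an affine function $a(s)$ and a scalar $w>0$, put $\Lambda\triangleq(t-a(s))/w$. The *splice* is

$$
\psi_{q,a,w}\triangleq\max(g_-,\,g_++\Lambda)-\max(h_-,\,h_++\Lambda)\in\mathcal D. \tag{3.1}
$$

The identity $2\max(u,v)=u+v+|u-v|$ gives

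$$
\psi_{q,a,w}=\bar\psi+Z(\Lambda+S,\,J),\qquad 
Z(v,J)\triangleq\begin{cases}v\operatorname{sgn}J&\text{if }|v|\le|J|/2,\\ (J/2)\operatorname{sgn}v&\text{otherwise.}\end{cases} \tag{3.2}
$$

For $w=0$ we define the sharp splice $\psi_{q,a,0}\triangleq\bar\psi+(J/2)\operatorname{sgn}(t-a(s))$. Every splice lies between $\psi_-$ and $\psi_+$. If $M\ge\max_\Omega(|S|+|J|/2)$, then

$$
\psi_{q,a,w}=\psi_{q,a,0}\quad\text{outside the slab }\{|t-a(s)|\le Mw\}. \tag{3.3}
$$

In particular, sharp splices belong to the closure of $\mathcal D$.

The *sharpening direction* in parameter space adds $\Lambda$ to each piece of $g_+$ and of $h_+$. A step of length $\lambda$ in this direction replaces $w$ by $w/(1+\lambda)$. Let $D_{q,a,w}(x)$ be the one-sided derivative of the model output in this direction. It vanishes outside the slab in (3.3) and is bounded by $M$. Wherever $|\Lambda+S|\ne|J|/2$, it is given by

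$$
D_{q,a,w}=\Lambda\,\operatorname{sgn}J\;\mathbf 1\{|\Lambda+S|<|J|/2\}. \tag{3.4}
$$

We next describe a splice after magnification of the $t$-axis. For $s\in\Gamma$, an affine function $\alpha(s)$, and $\omega\ge0$, let

$$
Z_{\alpha,\omega}(s,\tau)\triangleq\begin{cases}Z\big((\tau-\alpha)/\omega+S,\ J\big)&\text{if }\omega>0,\\ (J/2)\operatorname{sgn}(\tau-\alpha)&\text{if }\omega=0.\end{cases}
$$

Such a ramp is an average of steps. With $U$ uniformly distributed on $[-\frac12,\frac12]$,

$$
Z_{\alpha,\omega}(s,\tau)=\frac J2\,\mathbb E_U\operatorname{sgn}(\tau-X),\qquad X\triangleq\alpha-\omega S+\omega|J|\,U. \tag{3.5}
$$

Direct integration gives $\int(Z_{\alpha,\omega}^2-J^2/4)\,d\tau=-\omega|J|^3/6$. Combining this with (3.5), we obtain for every bounded measurable $F$

$$
\int_{\mathbb R}\big[(F-Z_{\alpha,\omega})^2-(F-Z_{0,0})^2\big]\,d\tau
=2J\;\mathbb E_U\!\int_0^XF(s,\tau)\,d\tau-\frac{\omega|J|^3}{6}. \tag{3.6}
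$$

The next lemma shows that the first-order effect of replacing a jump by a ramp is

$$
V(q,e)\triangleq-\int_\Gamma\Big(\frac{|J|^3}{6}+2\,e\,J\,S\Big)\rho\,ds, \tag{3.7}
$$

where $e$ is the value of $f-\bar\psi$ on the jump. The first term is the gain from smoothing. The second comes from the displacement of the middle of the ramp.

**Lemma 3.2.** *Let $q^\nu\to q$, $a^\nu\to0$ and $0<w_\nu\to0$. Let $f^\nu$ be uniformly bounded functions such that*
$$
(f^\nu-\bar\psi)\big(s,\,a^\nu(s)+w_\nu\tau\big)\to e(s)\qquad\text{for all }(s,\tau)\in\Gamma\times\mathbb R.
$$
*Put $\psi^\nu\triangleq\psi_{q^\nu,a^\nu,w_\nu}$ and $D^\nu\triangleq D_{q^\nu,a^\nu,w_\nu}$. Then*
$$
\frac{\|\psi^\nu-f^\nu\|^2-\|\psi_{q^\nu,a^\nu,0}-f^\nu\|^2}{w_\nu}\to V(q,e)
\qquad\text{and}\qquad
\frac{2\langle\psi^\nu-f^\nu,D^\nu\rangle}{w_\nu}\to-V(q,e).
$$

*Proof.* Substitute $t=a^\nu(s)+w_\nu\tau$ in both integrals. By (3.3), the integrands are uniformly bounded and vanish outside a fixed bounded set of pairs $(s,\tau)$. The density, extended by zero outside $\Omega$, converges almost everywhere to $\rho(s,0)\mathbf 1_\Gamma(s)$. Dominated convergence therefore applies.

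The first limit follows from (3.6) with $F=e(s)$, $\alpha=0$ and $\omega=1$. For the second, (3.4) and the substitution $v=\tau+S$ show that the inner integral of the limit is

$$
2\int_{|v|<|J|/2}(v-e\operatorname{sgn}J)(v-S)\,dv=\frac{|J|^3}{6}+2eJS.\qquad\square
$$

**Example 1.** Let $x$ be uniform on $[-1,1]^2$ and let $(k_1,k_2)=(3,2)$. Take $g_+=1+|s|$ and $g_-=h_-=h_+=0$, so that

$$
\psi_{q,0,w}=\max\{0,\ 1+s+t/w,\ 1-s+t/w\}-\max\{0,\ t/w\}.
$$

The ramp occupies the region $-w(1+|s|)<t<0$. Its middle line is bent, and no choice of $a$ straightens it. Here $J=2S=1+|s|$. For $e(s)=4(1-2|s|)/(1+|s|)$, the product $eJ$ is orthogonal to all affine functions of $s$, so moving the jump gains nothing to first order. Moreover,

$$
V(q,e)=-\tfrac14\left(\tfrac54-\tfrac43\right)=\tfrac1{48}>0 .
$$

Thus the jump is better than $\psi_{q,0,w}$ for small $w$ whenever $f$ is continuous and $f-\bar\psi=e$ on $\Gamma$. $\square$

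## 4. The Solvable Cases

When both sides of a jump are affine, the splice can be chosen with $S=0$, and then (3.7) is negative. This observation yields all the solvable cases.

**Proposition 4.1.** *Every $f\in C(\Omega)$ has a nearest point in the $L^2(\rho)$-closure of $\mathcal D$. Program (2.1) has a solution under any one of the following three conditions:*

*(a) $\min(k_1,k_2)=1$;*

*(b) $k_1=k_2=2$;*

*(c) $d=1$.*

*Proof.* Apply Lemma 3.1 to a minimizing sequence. Fatou's lemma and Lemma 3.1(d) give $\|\psi^\infty-f\|^2=R_*$, which proves the first assertion. It remains to show that $\psi^\infty\in\mathcal D$ in the three cases.

(a) One of the tilings consists of $\Omega$ alone, so the overlap graph is connected.

(b) Suppose that the overlap graph is disconnected. Both tilings then consist of the same two convex bodies. These are separated by a hyperplane, which we take to be $\{t=0\}$, and $\psi^\infty$ equals an affine function $\ell_\pm$ on $\Omega_\pm$. Hence $\psi^\infty=\psi_{q,0,0}$ for

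$$
q=\big(\ell_-/2,\ -\ell_-/2,\ \ell_+/2,\ -\ell_+/2\big), \tag{4.1}
$$

and this quadruple has $S=0$. Since $f$ is continuous, Lemma 3.2 gives

$$
\|\psi_{q,0,w}-f\|^2=R_*-\frac w6\int_\Gamma|J|^3\rho\,ds+o(w).
$$

The left side is at least $R_*$, so $J=0$ on $\Gamma$. Therefore $\psi^\infty$ is $\ell_-$ plus a multiple of $\max(t,0)$, and it belongs to $\mathcal D$.

(c) The tiles are intervals. Inside $\Omega$, the first tiling has at most $k_1-1$ endpoints and the second has at most $k_2-1$. The function $\psi^\infty$ is affine between consecutive endpoints. By Lemma 3.1(c), it is convex near an endpoint of the first tiling only, and concave near an endpoint of the second tiling only. Jumps can thus occur only at common endpoints.

Replace each jump locally by the splice of (4.1), with $w$ small. This creates at most one convex and one concave kink per jump. The resulting function is continuous and has at most $k_1-1$ convex kinks and $k_2-1$ concave kinks, so it belongs to $\mathcal D$. As in (b), each replacement strictly decreases the distance to $f$. There are consequently no jumps, and $\psi^\infty\in\mathcal D$. $\square$

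## 5. The Unsolvable Cases

In this section $d\ge2$. We first find discontinuous functions that the model can approach only through splices. We then construct a continuous regression function near such a limit, for which every nearly optimal splice is improved by sharpening.

### 5.1. From a limit to its parameters

The *cell* of a piece of $g_\pm$ or $h_\pm$ is the open convex subset of $\Omega_\pm$ on which that piece is the unique maximizer. The remaining points of $\Omega_\pm$ form the *wall* of the function. We call $q$ *rigid* if the following three conditions hold.

**R1:** Every piece has a nonempty cell.

**R2:** On each side, the walls of $g_\pm$ and $h_\pm$ meet in a set of dimension at most $d-2$.

**R3:** $J>0$ on the closure of $\Gamma$.

We write $\psi^\circ\triangleq\psi_{q,0,0}$. We say that $\theta$ *represents* $(q',a,w)$ if $\theta$ becomes the parameter of the splice (3.1) after the pieces of each maximum are reordered and one affine function is subtracted from all pieces.

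**Lemma 5.1.** *Let $q$ be rigid, and suppose that $\psi_{\theta^\nu}\to\psi^\circ$ in measure. Along a subsequence, $\theta^\nu$ represents a triple $(q^\nu,a^\nu,w_\nu)$ with $q^\nu\to q$, $a^\nu\to0$ and $0<w_\nu\to0$.*

*Proof.* Apply Lemma 3.1, so that $\psi^\infty=\psi^\circ$. A finite concave function on an open convex set is continuous. By R3, the set $\operatorname{int}G_i$ therefore does not meet $\{t=0\}$. Suppose that it lies in $\Omega_+$; the other side is treated in the same way.

If $\operatorname{int}G_i$ met the wall of $g_+$, the intersection would have dimension $d-1$. By R2, it would contain a point near which $h_+$ is affine and $g_+$ is not. Near that point $\psi^\circ$ would be convex and not affine, contrary to Lemma 3.1(c). Thus each $\operatorname{int}G_i$ lies in a single cell of $g_-$ or $g_+$.

By R1 there are $k_1$ such cells, and at most $k_1$ tiles cover them. The tiles $G_i$ are therefore exactly the closures of these cells. Likewise, the $H_j$ are the closures of the $k_2$ cells of $h_-$ and $h_+$. In particular, every piece of $\theta^\nu$ corresponds to a piece of $q$. Denote the pieces of $q$ by $P_i^\circ$ and $Q_j^\circ$ accordingly.

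The tiles on one side form a connected part of the overlap graph. Indeed, by R2 a generic segment in $\Omega_\pm$ never crosses both walls at the same point, so only one of the two cells changes at each crossing. For every edge of the graph, we have $P_i^\nu-Q_j^\nu\to P_i^\circ-Q_j^\circ$. Hence all the differences $P_i^\nu-P_i^\circ$ and $Q_j^\nu-Q_j^\circ$ belonging to $\Omega_\pm$ equal $u_\pm^\nu+o(1)$, for one affine function $u^\nu_\pm$. After subtracting $u_-^\nu$, we obtain the form (3.1) with $q^\nu\to q$ and with $\Lambda^\nu\triangleq u_+^\nu-u_-^\nu$ in place of $\Lambda$.

If $\{\Lambda^\nu\}$ had a bounded subsequence, $\psi^\circ$ would agree almost everywhere with a continuous function. Thus $|\Lambda^\nu|\to\infty$. Along a subsequence, $\Lambda^\nu/|\Lambda^\nu|$ converges to a nonzero affine function. By Lemma 3.1(a), this limit is nonnegative on $\Omega_+$ and nonpositive on $\Omega_-$, so it is a positive multiple of $t$. Therefore $\Lambda^\nu=(t-a^\nu(s))/w_\nu$ with $a^\nu\to0$ and $0<w_\nu\to0$. $\square$

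### 5.2. Construction of the regression function

Let $T_B(u)\triangleq\max(-B,\min(B,u))$. Given a continuous function $r$ on $\mathbb R^{d-1}$ and scalars $K\ge0$ and $\delta>0$, define the continuous function

$$
f_\delta(x)\triangleq\bar\psi(x)+\frac{J(x)}2\,T_1\Big(\frac t\delta\Big)+\Big(r(s)+\frac{Kt}{\delta}\Big)\Big(1-\frac{|t|}\delta\Big)_+ . \tag{5.1}
$$

It equals $\psi^\circ$ for $|t|\ge\delta$. For $s\in\Gamma$, the magnified function $(f_\delta-\bar\psi)(s,\delta\tau)$ converges as $\delta\to0$ to

$$
F(s,\tau)\triangleq\frac J2\,T_1(\tau)+\big(r(s)+K\tau\big)(1-|\tau|)_+ .
$$

The term $r$ will penalize bending, and the term $K\tau$ will hold the jump in place. Put

$$
\Phi(\alpha,\omega)\triangleq\int_\Gamma\int_{\mathbb R}(F-Z_{\alpha,\omega})^2\,d\tau\,\rho\,ds .
$$

**Lemma 5.2.** *Let $q$ be rigid, and suppose that $S$ is not affine on $\Gamma$. Then $r$ and $K$ can be chosen so that*
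$$
V(q,r)>0\qquad\text{and}\qquad\Phi(\alpha,\omega)>\Phi(0,0)\quad\text{for all }(\alpha,\omega)\ne(0,0)\text{ with }\omega\ge0. \tag{5.2}
$$

*Proof.* Let $\widetilde S(s)$ be $S(s,0)$ minus its orthogonal projection onto the affine functions in $L^2(\Gamma;J\rho\,ds)$. Take $r\triangleq-\lambda\widetilde S$. Then

$$
\int_\Gamma rJ\alpha\,\rho\,ds=0\ \text{ for all affine }\alpha,\qquad 
V(q,r)=2\lambda\int_\Gamma\widetilde S^{\,2}J\rho\,ds-\frac16\int_\Gamma J^3\rho\,ds. \tag{5.3}
$$

Since $\widetilde S$ does not vanish identically on $\Gamma$, we can fix $\lambda$ so large that $V(q,r)>0$.

Let $\mathcal F(s,\xi)\triangleq\int_0^\xi F(s,\tau)\,d\tau$. By (3.6),

$$
\Phi(\alpha,\omega)-\Phi(0,0)=\int_\Gamma\Big[2J\,\mathbb E_U\mathcal F(s,X)-\frac{\omega J^3}6\Big]\rho\,ds. \tag{5.4}
$$

Integrating the three terms of $F$ separately gives two lower bounds, valid for all real $\xi$:

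$$
\mathcal F(s,\xi)\ge\frac{J|\xi|}2-\frac J4-\frac{|r|}2,
\qquad
\mathcal F(s,\xi)\ge r\xi-\frac{|r|\xi^2}{2}+\frac K6\min(\xi^2,1). \tag{5.5}
$$

The expression $\|(\alpha,\omega)\|_*\triangleq\int_\Gamma J^2\,\mathbb E_U|X|\,\rho\,ds$ defines a norm on the finite-dimensional space of pairs $(\alpha,\omega)$. Since $\mathbb E_U|X|\ge\omega J/4$, we have $\omega J^3/6\le\frac23J^2\,\mathbb E_U|X|$. The first bound in (5.5) therefore yields

$$
\Phi(\alpha,\omega)-\Phi(0,0)\ge\tfrac13\|(\alpha,\omega)\|_*-C_0,\qquad C_0\triangleq\int_\Gamma\big(J^2/2+J|r|\big)\rho\,ds .
$$

This is positive when $\|(\alpha,\omega)\|_*>3C_0$, whatever the value of $K\ge0$.

For the remaining pairs, there is a constant $\xi_0\ge1$, independent of $K$, with $|X|\le\xi_0$ on $\Gamma$. Choose $K\triangleq6\xi_0^2(1+\frac12\sup_\Gamma|r|)$. The second bound in (5.5) then gives $\mathcal F(s,X)\ge rX+X^2$. Using $\mathbb E_UX=\alpha-\omega S$ together with (5.3) and (5.4), we obtain

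$$
\Phi(\alpha,\omega)-\Phi(0,0)\ge\omega\,V(q,r)+2\int_\Gamma J\,\mathbb E_UX^2\,\rho\,ds .
$$

The right side is positive unless $(\alpha,\omega)=(0,0)$. $\square$

Now fix a rigid $q$ and a pair $(r,K)$ satisfying (5.2), and put $c_0\triangleq V(q,r)/2$. Choose $B$ such that $|\psi_\pm|\le B-1$ and $|f_\delta|\le B-1$ on $\Omega$ for all $\delta>0$. By R3, we can also choose $b\in(0,1]$ such that $\psi_{q',a,0}$ has a jump inside $\Omega$ whenever $|q'-q|+|a|\le b$.

The next lemma describes every good competitor. Its hypothesis is stated for truncated outputs, because a sample solution is not known in advance to be bounded between the data points.

**Lemma 5.3.** *There is $\delta_0\in(0,1]$ with the following property. Suppose that $0<\delta\le\delta_0$, that $f\in C(\Omega)$ satisfies $\|f-f_\delta\|_\infty\le\delta$, and that*
$$
\|T_B\psi_\theta-f\|^2\le\|\psi^\circ-f\|^2+\delta^2. \tag{5.6}
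$$
*Then $\theta$ represents a triple $(q',a,w)$ with $w>0$ and $|q'-q|+|a|+w\le b$, for which the following three inequalities hold:*

*(a) $\|\psi_\theta-f\|^2-\|\psi_{q',a,0}-f\|^2\ge c_0w$;*

*(b) $2\langle\psi_\theta-f,\,D_{q',a,w}\rangle\le-c_0w$;*

*(c) $\operatorname{Lip}(\theta)\ge1/(2w)$.*

*Proof.* Consider any sequence $(\delta_\nu,f^\nu,\theta^\nu)$ that satisfies the hypotheses and has $\delta_\nu\to0$. It suffices to prove the conclusion along a subsequence. We pass to subsequences without changing the notation.

By dominated convergence, $\|\psi^\circ-f_\delta\|^2/\delta\to\Phi(0,0)$. Since $\|f^\nu-f_{\delta_\nu}\|\le\delta_\nu$, it follows that

$$
\|\psi^\circ-f^\nu\|^2/\delta_\nu\to\Phi(0,0). \tag{5.7}
$$

Together with (5.6), this gives $\|T_B\psi^\nu-\psi^\circ\|^2=O(\delta_\nu)$. As $|\psi^\circ|\le B-1$, the sequence $\psi^\nu$ converges to $\psi^\circ$ in measure. Lemma 5.1 supplies triples $(q^\nu,a^\nu,w_\nu)\to(q,0,0)$ represented by $\theta^\nu$. A splice lies between its two sides, so $|\psi^\nu|\le B$ for large $\nu$. The truncation can therefore be dropped.

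We next locate the ramp. Suppose that $\sigma_\nu\to0$ and $(a^\nu,w_\nu)/\sigma_\nu\to(\alpha,\omega)$. By (3.2),

$$
(\psi^\nu-\bar\psi)(s,\sigma_\nu\tau)\to Z_{\alpha,\omega}(s,\tau)\qquad\text{for almost all }(s,\tau)\in\Gamma\times\mathbb R. \tag{5.8}
$$

We use this twice. First take $\sigma_\nu\triangleq|a^\nu|+w_\nu$, so that $(\alpha,\omega)\neq(0,0)$. Fatou's lemma and R3 give

$$
\liminf_{\nu\to\infty}\frac{\|\psi^\nu-\psi^\circ\|^2}{\sigma_\nu}\ge\int_\Gamma\int_{\mathbb R}(Z_{\alpha,\omega}-Z_{0,0})^2\,d\tau\,\rho\,ds>0 .
$$

Hence $|a^\nu|+w_\nu=O(\delta_\nu)$. We may thus apply (5.8) again with $\sigma_\nu\triangleq\delta_\nu$ and a new limit $(\alpha,\omega)$. Fatou's lemma, (5.6) and (5.7) now give

$$
\Phi(\alpha,\omega)\le\liminf_{\nu\to\infty}\frac{\|\psi^\nu-f^\nu\|^2}{\delta_\nu}\le\Phi(0,0).
$$

By (5.2), this limit is $(0,0)$. In other words, $|a^\nu|+w_\nu=o(\delta_\nu)$.

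It follows from (5.1) that $(f^\nu-\bar\psi)(s,a^\nu(s)+w_\nu\tau)\to r(s)$. Lemma 3.2 then proves (a) and (b) for large $\nu$.

For (c), fix $s\in\Gamma$ and consider the two points $\big(s,\,a^\nu(s)+w_\nu(-S\pm J/2)\big)$, with $S$ and $J$ evaluated at $(s,0)$. Their distance is $w_\nu J$. By (3.2), the difference of the values of $\psi^\nu$ at these points tends to $J>0$. Thus $\liminf w_\nu\operatorname{Lip}(\theta^\nu)\ge1$. $\square$

### 5.3. Nonexistence and divergence

To pass to the sample problem, we use the relative deviation inequality of Pollard and Haussler [10]. Let $\mathbb E_N$ denote the sample mean. Let $\mathcal L$ be a suitably measurable class of functions of $(x,y)$ that are nonnegative, uniformly bounded, and of finite pseudo-dimension. The inequality provides a constant $A$ such that, for all $u,\zeta\in(0,1)$,

$$
\operatorname{Prob}\Big\{\exists\,\ell\in\mathcal L:\ |\mathbb E_N\ell-\mathbb E\ell|>u\,(\zeta+\mathbb E_N\ell+\mathbb E\ell)\Big\}\le A\,(u\zeta)^{-A}e^{-u^2\zeta N/A}.
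$$

The measurability and dimension requirements hold when the functions are semialgebraic jointly in $(x,y)$ and finitely many parameters; see [8] for the dimension bound. Take $\zeta$ to be a large multiple of $\log N/N$ and apply the Borel–Cantelli lemma. For each $\eta>0$, this gives a constant $C_\eta$ such that, with probability one and for all large $N$,

$$
|\mathbb E_N\ell-\mathbb E\ell|\le\eta\,\mathbb E\ell+C_\eta\frac{\log N}{N}\qquad\text{for all }\ell\in\mathcal L. \tag{5.9}
$$

In particular, the uniform strong law of large numbers holds on $\mathcal L$.

**Proposition 5.4.** *Let $q$ be rigid, let $(r,K)$ satisfy (5.2), and let $0<\delta\le\delta_0$. Every $f\in C(\Omega)$ with $\|f-f_\delta\|_\infty\le\delta$ is singular for $(k_1,k_2)$.*

*Proof.* Put $\beta\triangleq\delta^2/2$. Sharp splices belong to the closure of $\mathcal D$, so their squared distance from $f$ is at least $R_*$. This applies in particular to $\psi^\circ$. Since $|f|\le B$, truncation does not increase the distance to $f$. Hence every $\theta$ with $R(\theta)\le R_*+\delta^2$ satisfies (5.6). For such $\theta$, Lemma 5.3(a) and (c) give

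$$
R(\theta)-R_*\ge c_0w\ge\frac{c_0}{2\operatorname{Lip}(\theta)}. \tag{5.10}
$$

For all other $\theta$, we have $R(\theta)-R_*>\delta^2$. This proves the first inequality in S1.

Along a minimizing sequence, (5.10) forces $w\to0$. The pairs $(q',a)$ stay in a compact set, so a subsequence of them converges to some $(\widehat q,\widehat a)$. The splices then converge boundedly and almost everywhere to $\psi_{\widehat q,\widehat a,0}$, which has a jump by the choice of $b$. This proves S2 and shows that $\|\psi_{\widehat q,\widehat a,0}-f\|^2=R_*$.

By (3.3), the splice $\psi_{\widehat q,\widehat a,w}$ has risk $R_*+O(w)$. Its parameter has norm $O(1/w)$. This gives the second inequality in S1 for large $L$, and enlarging $C$ covers all $L\ge1$.

The derivative of $R$ in the sharpening direction is $2\langle\psi_\theta-f,D_{q',a,w}\rangle$. By Lemma 5.3(b), it is negative whenever $R(\theta)\le R_*+\beta$. This proves S3.

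It remains to prove S4. Choose $B'\ge B$ with $|y|\le B'$ almost surely. With probability one, no sample point lies on $\{t=0\}$. Off this hyperplane, $\psi^\circ$ is the pointwise limit of $\psi_{q,0,w}\in\mathcal D$, so $\inf R_N\le\mathbb E_N(y-\psi^\circ)^2$. Consequently, $R_N(\theta)\le\inf R_N+\beta$ implies

$$
\mathbb E_N(y-T_{B'}\psi_\theta)^2\le R_N(\theta)\le\mathbb E_N(y-\psi^\circ)^2+\delta^2/2 .
$$

By the uniform strong law, for all large $N$ and all such $\theta$,

$$
\|T_B\psi_\theta-f\|^2\le\|T_{B'}\psi_\theta-f\|^2\le\|\psi^\circ-f\|^2+\delta^2 .
$$

Lemma 5.3 therefore applies, and $\theta$ represents a triple $(q',a,w)$. Put

$$
\ell(x,y)\triangleq2\big(\psi_{q',a,w}(x)-y\big)D_{q',a,w}(x).
$$

As the triple ranges over $|q'-q|+|a|+w\le b$, these functions form a uniformly bounded semialgebraic family. Each vanishes outside a slab of width $O(w)$. Thus $\mathbb E|\ell|\le C_1w$ for a constant $C_1$, while Lemma 5.3(b) gives $\mathbb E\ell\le-c_0w$.

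The derivative of $R_N$ in the sharpening direction is $\mathbb E_N\ell$, which is nonnegative if $\theta$ is d-stationary. Apply (5.9) to the positive and negative parts of $\ell$, with $\eta\triangleq c_0/(2C_1)$. We obtain

$$
0\le\mathbb E_N\ell\le\mathbb E\ell+\eta\,\mathbb E|\ell|+2C_\eta\frac{\log N}N\le-\frac{c_0w}{2}+2C_\eta\frac{\log N}{N}.
$$

Hence $w\le4C_\eta\log N/(c_0N)$, and Lemma 5.3(c) gives S4. $\square$

We can now state the main result of the paper.

**Proposition 5.5.** *For any $\Omega$ and $\rho$ satisfying A1, the following two statements hold.*

*(a) If $d=1$, or $\min(k_1,k_2)=1$, or $k_1=k_2=2$, then (2.1) has a solution for every $f\in C(\Omega)$.*

*(b) In every other case, the singular functions contain a nonempty open subset of $C(\Omega)$. In particular, there are polynomials $f$ for which (2.1) has no solution.*

*Proof.* Statement (a) is contained in Proposition 4.1. For (b), we have $d\ge2$, $k_1,k_2\ge2$ and $k_1+k_2\ge5$. Let $s_1$ be the first coordinate of $s$. Choose univariate convex piecewise affine functions $\varphi_1$ and $\varphi_2$ with $k_1-1$ and $k_2-1$ pieces, respectively. Require their breakpoints to be all distinct and to lie in the open interval $\{s_1\mid s\in\Gamma\}$. After adding a constant to $\varphi_1$, we may assume that $\varphi_1(s_1)>\varphi_2(s_1)$ on $\Omega$.

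The quadruple $q\triangleq(0,\,0,\,\varphi_1(s_1),\,\varphi_2(s_1))$ is rigid. The function $S=(\varphi_1+\varphi_2)/2$ has $k_1+k_2-4\ge1$ breakpoints, so it is not affine on $\Gamma$. Lemma 5.2 and Proposition 5.4 provide a ball of singular functions in $C(\Omega)$. By the Weierstrass theorem, this ball contains polynomials. $\square$

Statement (b) covers eight of the sixteen pairs $1\le k_1,k_2\le4$ used in the experiments of [3]. It is shown in [3, Section 4] that accumulation points of the MM algorithm are d-stationary and have objective value no larger than the starting value. Property S4 thus applies to them whenever the algorithm is started within $\beta$ of the sample optimum.

## 6. Generic Failure and the Effect of Regularization

Singularity is preserved when $f$ is multiplied by a positive constant or an affine function is added to it, because these operations correspond to affine changes of $\theta$. In the unsolvable cases, every affine regression function is therefore a limit of singular polynomials of a fixed degree. When the model size is allowed to grow, singular functions appear near every continuous function.

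**Proposition 6.1.** *Let $d\ge2$, and let $\mathcal S(k_1,k_2)$ be the interior in $C(\Omega)$ of the set of singular functions. The following two statements hold.*

*(a) Every nonempty open subset of $C(\Omega)$ meets $\mathcal S(k_1,k_2)$ for all sufficiently large $k_1$ and $k_2$.*

*(b) Given any sequence of pairs with $\min(k_1,k_2)\to\infty$, the functions that are singular for infinitely many of these pairs contain a dense $G_\delta$ subset of $C(\Omega)$.*

*Proof.* (a) The given open set contains a polynomial. On $\Omega$, a polynomial is a difference of two smooth convex functions, and each of these is a uniform limit of maxima of tangent planes. The open set therefore contains a difference $g-h$ of max-affine functions.

Fix an exposed point $z$ of $\Omega$. After a small perturbation of the coefficients, the pieces within each maximum have distinct gradients. We may also assume that no hyperplane $\{P_i=P_{i'}\}$ coincides with a hyperplane $\{Q_j=Q_{j'}\}$, and that none of these hyperplanes contains $z$. Delete the pieces that are nowhere the unique maximizer in $\operatorname{int}\Omega$. Let $m_1$ and $m_2$ be the numbers of pieces that remain.

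Since $z$ is exposed, we can choose coordinates in which $\{t=0\}$ meets $\operatorname{int}\Omega$ and $\Omega\cap\{t\ge0\}$ is an arbitrarily small cap around $z$. Take the cap so small that single pieces $P$ of $g$ and $Q$ of $h$ are the unique maximizers in a neighborhood of it.

Let $k_1\ge m_1+2$ and $k_2\ge m_2+1$. Choose $\varphi_1$ and $\varphi_2$ as in the proof of Proposition 5.5, now with $k_1-m_1$ and $k_2-m_2$ pieces. For every $\eta>0$, the quadruple

$$
q_\eta\triangleq\big(g,\ h,\ P+\eta\,\varphi_1(s_1),\ Q+\eta\,\varphi_2(s_1)\big)
$$

is rigid. On $\Gamma$ it has $J=\eta(\varphi_1-\varphi_2)$ and $S=\eta(\varphi_1+\varphi_2)/2$.

Let $(r,K)$ satisfy (5.2) for $q_1$. Then $(\eta r,\eta K)$ satisfies (5.2) for $q_\eta$. Indeed, $V$ is multiplied by $\eta^3$, and $\Phi(\alpha,\omega)$ is replaced by $\eta^2\Phi(\alpha,\eta\omega)$. The corresponding functions (5.1) satisfy

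$$
\limsup_{\delta\to0}\|f_\delta-(g-h)\|_\infty\le C\eta,
$$

with $C$ independent of $\eta$. Choosing first $\eta$ and then $\delta$ small places $f_\delta$ in the given open set. Proposition 5.4 places it in $\mathcal S(k_1,k_2)$.

(b) By (a), the union of the sets $\mathcal S(k_1,k_2)$ over any tail of the sequence is open and dense. Baire's theorem applies to the intersection of these unions. $\square$

The formulation in [3] allows a regularizer. A coercive regularizer restores solvability, and S1 determines the resulting loss.

**Corollary 6.2.** *Let $f$ be singular, and let $\theta_\gamma$ minimize $R(\theta)+\gamma\,\mathcal P(\theta)$, where $\gamma>0$.*

*(a) If $\mathcal P$ is the $p$-th power of a norm, with $p\ge1$, then as $\gamma\downarrow0$,*
$$
|\theta_\gamma|\asymp\operatorname{Lip}(\theta_\gamma)\asymp\gamma^{-1/(p+1)}\qquad\text{and}\qquad R(\theta_\gamma)-R_*\asymp\gamma^{1/(p+1)}.
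$$

*(b) If $\mathcal P$ is nonnegative and bounded, as is the smoothly clipped absolute deviation penalty, then any such minimizer satisfies $1+\operatorname{Lip}(\theta_\gamma)\ge c/(\gamma\sup\mathcal P)$.*

*Proof.* For (a), the second inequality in S1 with $L=\gamma^{-1/(p+1)}$ gives

$$
R(\theta_\gamma)-R_*+\gamma\,\mathcal P(\theta_\gamma)=O\big(\gamma^{1/(p+1)}\big).
$$

This yields all the upper bounds. The first inequality in S1 converts them into the matching lower bounds. For (b), comparison with a minimizing sequence of $R$ gives $R(\theta_\gamma)-R_*\le\gamma\sup\mathcal P$, and S1 applies again. $\square$

Two quantitative questions remain open. Our construction gives no bound on the degree of a singular polynomial, so it does not say whether low-degree polynomials can be singular. Also, S4 is only a lower bound; we have not determined the exact growth of the slopes of the sample solutions.

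## References

[1] G. Balázs, *Near-optimal delta-convex estimation of Lipschitz functions*, J. Mach. Learn. Res., 27 (2026); arXiv:2511.15615.

[2] C. K. Chui, P. W. Smith, and J. D. Ward, *On the smoothness of best $L_2$ approximants from nonlinear spline manifolds*, Math. Comp., 31 (1977), pp. 17–23.

[3] Y. Cui, J.-S. Pang, and B. Sen, *Composite difference-max programs for modern statistical estimation problems*, SIAM J. Optim., 28 (2018), pp. 3344–3374; arXiv:1803.00205.

[4] S. Dereich, A. Jentzen, and S. Kassing, *On the existence of minimizers in shallow residual ReLU neural network optimization landscapes*, SIAM J. Numer. Anal., 62 (2024).

[5] S. Dereich and S. Kassing, *On the existence of optimal shallow feedforward networks with ReLU activation*, J. Mach. Learn., 3 (2024).

[6] D. Gallon, A. Jentzen, and F. Lindner, *Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks*, arXiv:2211.15641, 2022.

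[7] A. Ghosh, A. Pananjady, A. Guntuboyina, and K. Ramchandran, *Max-affine regression: Provable, tractable, and near-optimal statistical estimation*, arXiv:1906.09255, 2019.

[8] P. W. Goldberg and M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Mach. Learn., 18 (1995), pp. 131–148.

[9] G. Hahn, M. Banerjee, and B. Sen, *Parameter estimation and inference in a continuous piecewise linear regression model*, arXiv:2503.06303, 2025.

[10] D. Haussler, *Decision theoretic generalizations of the PAC model for neural net and other learning applications*, Inform. and Comput., 100 (1992), pp. 78–150.

[11] A. Jentzen and A. Riekert, *On the existence of global minima and convergence analyses for gradient descent methods in the training of deep neural networks*, J. Mach. Learn., 1 (2022).

[12] H. Kanj and K. Lee, *Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions*, arXiv:2605.06959, 2026.

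[13] L.-H. Lim, M. Michałek, and Y. Qi, *Best $k$-layer neural network approximations*, Constr. Approx., 55 (2022).

[14] P. Petersen, M. Raslan, and F. Voigtlaender, *Topological properties of the set of functions generated by neural networks of fixed size*, Found. Comput. Math., 21 (2021), pp. 375–444.

[15] Z. Qi, Y. Cui, Y. Liu, and J.-S. Pang, *Statistical analysis of stationary solutions of coupled nonconvex nonsmooth empirical risk minimization*, arXiv:1910.02488, 2019.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] A. Siahkamari, A. Gangrade, B. Kulis, and V. Saligrama, *Piecewise linear regression via a difference of convex functions*, arXiv:2007.02422, 2020.
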